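# Above 0.707 p.u., a Single Line Is the Worst Radial Network for Riemannian Load Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case accuracy of the Riemannian approximate Newton method of Heidarifar, Andrianesis and Caramanis for the Load Flow (LF) problem. The worst case is taken over all radial networks with lagging constant-power loads and no shunts whose voltages respect a given lower limit. Size, topology and R/X ratios are arbitrary. For every limit of at least $1/\sqrt2$ p.u. and every number of iterations, we obtain the largest possible error in closed form, and we show that a single line attains it. The same line has the smallest loading margin, so the lowest voltage alone gives a sharp bound on the distance to voltage collapse. Each iterate also yields a sharp existence test. Lastly, we show that the threshold is exact: under any lower limit, a fixed accuracy can require a number of iterations exponential in the number of nodes.

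## I. Introduction

Distribution networks differ widely in size, topology and line parameters, but all are operated under a lower voltage limit. An LF guarantee that depends only on this limit therefore covers many networks and loading conditions at once.

Heidarifar, Andrianesis and Caramanis [1] solve the Branch Flow Model (BFM) [2] by a Riemannian approximate Newton method, for which they establish descent and local superlinear convergence. At base loading they observe two or three iterations on networks of 13 to 2500 nodes, and they propose the first iterate as an LF approximant. We ask: *among all radial networks that respect a given voltage limit, on which one are these iterates least accurate, and how large is their error?*

In the LF literature, Chiang and Baran [3] study uniqueness for practical parameter ranges. Fixed-point arguments give existence, uniqueness and error bounds under inequalities on impedances and injections [4], [5], and [6] gives a related test for a nonsingular Jacobian. These tests also cover meshed networks and generation, but they require the network data. The high-voltage solution is characterized for uniform R/X ratios in [7] and for classes of lossless radial networks in [8]. The sign structure of the reduced BFM Jacobian is developed in [9] and, recently, in [10]. Other recent work gives a series solution whose convergence domain is estimated numerically [11], and local lower bounds on Newton-Raphson iteration counts [12].

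We borrow three ideas from numerical analysis. The monotone convergence of Newton's method for convex systems, and Kantorovich's comparison with a scalar quadratic, are classical [13]. For positive polynomial systems, Esparza, Kiefer and Luttenberger [14] prove linear convergence after a system-dependent number of steps, and obtain exponential slowdown by chaining singular equations. Our lower bound realizes their chaining idea in a power network.

We are not aware of an earlier exact worst-case result for an LF method in terms of a voltage limit. Our contribution is fourfold. First, we find the worst-case error of every iterate for all limits of at least $1/\sqrt2$ p.u. Second, we show that the lowest voltage of any such network falls no faster under increased loading than that of a single line. Third, we derive a sharp test for the existence of a solution, which [1] assumes. Fourth, we prove an exponential lower bound for every limit below $1/\sqrt2$ p.u. The main new tool is Lemma 2, which compares an entire tree, with mixed R/X ratios and power factors, to one scalar quadratic without loss in the constants.

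Section II recalls the model and the method, and Section III develops the comparison. Section IV states the results, Section V evaluates them, and Section VI concludes. The main proofs are collected in the Appendix.

## II. The Riemannian LF Method

### A. BFM Formulation

The network is a tree with slack node $0$ and further nodes $1,\dots,J$. Line $j$ joins node $j$ to its upstream node, always written $i$, and $\mathcal J'(j)$ is the set of lines leaving $j$. We regard the impedance $z_j=(r_j,x_j)$, the sending-end flow $S_j=(P_j,Q_j)$ and the real and reactive *demand* $s_j$ as vectors in $\mathbb R^2$. Vector inequalities, including strict ones, are componentwise. With squared voltages $v_j$, squared currents $l_j$, and $v_0=1$, the BFM without shunts or off-nominal taps reads

$$S_j=s_j+\sum_{j'\in\mathcal J'(j)}S_{j'}+l_jz_j,\tag{1}$$

$$v_j=v_i-2z_j\cdot S_j+|z_j|^2l_j,\tag{2}$$

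$$v_il_j=|S_j|^2.\tag{3}$$

A *solution* satisfies (1)–(3) with positive voltages. It has *floor* $m$ if $v_j\ge m$ for all $j$, i.e., if all voltage magnitudes are at least $\sqrt m$ p.u. We assume the following throughout.

**Assumption 1.** For all $j$, $z_j\ge0$, $z_j\ne0$ and $s_j\ge0$. Every leaf has nonzero demand.

The last condition only removes lines that carry no current.

### B. The Method on the QE Manifold

Equations (3) define the Quadratic Equality (QE) manifold. We study the best-performing variant in [1], called P(QE) there, with retraction $\mathcal R_2^{\rm QE}$ and the warm start. From a point on the manifold, it moves within the tangent space to the point that satisfies (1)–(2). It then retracts by keeping $S$ and $v$ and recomputing $l$ from (3). The initial point is the retracted LinDistFlow solution, i.e., the solution of (1)–(2) with $l=0$.

We write $S^k,v^k$ for the flows and voltages after $k$ unit steps. Shorter steps are treated in Subsection IV-D.

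## III. LF as a Monotone Fixed-Point Problem

### A. The Reduced Iteration

For $\ell\in\mathbb R^J$, let $S(\ell),v(\ell)$ solve (1)–(2) with $l=\ell$, and let $R_j=S_j-\ell_jz_j$ be the receiving-end flow. If $\mathcal T_j$ is the subtree rooted at $j$, then

$$S_j(\ell)=\sum_{d\in\mathcal T_j}(s_d+\ell_dz_d),\qquad v_i-v_j=z_j\cdot(S_j+R_j).\tag{4}$$

Thus $S$ and $R$ are affine and nondecreasing in $\ell$, and $v$ is affine and nonincreasing. On $\mathcal D=\{\ell\ge0:v(\ell)>0\}$, define the nondecreasing maps

$$\sigma_j(\ell)=S_j(\ell)/v_i(\ell),\qquad \Phi_j(\ell)=|S_j(\ell)|^2/v_i(\ell).$$

Solutions are the fixed points of $\Phi$, and $\Phi(0)>0$. For any family $\sigma=(\sigma_j)\ge0$, define the affine map

$$T_\sigma(y)_j=2\sigma_j\cdot S_j(y)-|\sigma_j|^2v_i(y),\qquad y\in\mathbb R^J.$$

Its linear part $B_\sigma$ is a nonnegative matrix, nondecreasing in $\sigma$, and $B_{\sigma(\ell)}=\Phi'(\ell)$. Completing the square gives

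$$T_\sigma(y)_j=\Phi_j(y)-v_i(y)\,|\sigma_j(y)-\sigma_j|^2,\qquad y\in\mathcal D.\tag{5}$$

The affine tangent space to (3) at $(S(\ell),\Phi(\ell),v(\ell))$ is given by $\tilde l_j=2\sigma_j(\ell)\cdot\tilde S_j-|\sigma_j(\ell)|^2\tilde v_i$. Hence, if $N(\ell)$ solves the linear system $y=T_{\sigma(\ell)}(y)$, the method is

$$\ell^0=0,\qquad \ell^{k+1}=N(\ell^k),\qquad S^k=S(\ell^k),\qquad v^k=v(\ell^k).$$

We call the step from $\ell$ *valid* if $N(\ell)$ is uniquely defined, $N(\ell)\ge\ell$ and $v(N(\ell))>0$. This can be checked during the computation. The next lemma adapts the classical monotone Newton argument [13], [14]. Here $\rho$ denotes the spectral radius.

**Lemma 1.** *Let $\ell\in\mathcal D$ satisfy $\Phi(\ell)>\ell$.*

*(a) Suppose that the step from $\ell$ is valid. Then $\rho(\Phi'(\ell))<1$, $N(\ell)\ge\Phi(\ell)$, and $\Phi(y)>y$ on the segment from $\ell$ to $N(\ell)$. Moreover, for $0\le\sigma\le\sigma(\ell)$ and $y\in\mathbb R^J$,*

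$$y\le T_\sigma(y)\ \Longrightarrow\ y\le N(\ell),\tag{6}$$

*and likewise with both inequalities strict.*

*(b) Suppose that $\bar\ell\in\mathcal D$ and $\Phi(\bar\ell)\le\bar\ell$. If $\ell\le\bar\ell$, then the step from $\ell$ is valid and $N(\ell)\le\bar\ell$. The iterates $\ell^k$ increase to a solution $\ell^*\le\bar\ell$.*

See Appendix A for the proof. In particular, whenever a solution exists, the limit $(S^*,\ell^*,v^*)$ has the highest voltages among all solutions.

### B. A Comparison Line

We now construct a straight line through a given solution along which the residuals of all $J$ equations (3) are controlled by the same quadratic. The line starts at suitably chosen *nonpositive* values of the squared currents.

**Lemma 2.** *Let $(\bar S,\bar\ell,\bar v)$ be a solution with floor $m<1$, let $1\le w\le2m$, and put $\theta=w/m-1$. There are $\delta\ge0$ in $\mathbb R^J$ and numbers $A_j>0$, $\Psi_j\ge0$ such that $S(-\delta)\ge0$, $v(-\delta)\le1$, and the lines*

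$$\ell[t]=t\bar\ell-(1-t)\delta,\qquad \hat v_i[t]=t\bar v_i+(1-t)w$$

*satisfy, for all $j$ and all real $t$,*

$$q_j(t):=|S_j(\ell[t])|^2-\ell_j[t]\,\hat v_i[t]=A_j(1-t)(1-\theta t)+\Psi_j\,t(1-t).\tag{7}$$

See Appendix B for the proof. We use $t\le1$ to bound errors and $t\ge1$ to bound the loading margin.

## IV. Worst-Case Analysis

For $0<m<1$, let $\mathcal L_m$ be the single line with $z=(0,1)$ and $s=(\sqrt{m(1-m)},0)$. This is the textbook reactance feeding a unity power factor load. Its solutions have $v_1=m$ and $v_1=1-m$.

### A. Error of the Iterates

Define

$$\eta_k(m)=\left[\sum_{a=0}^{2^k-1}\Big(\frac m{1-m}\Big)^a\right]^{-1},\qquad E_k(m)=(1-m)\,\eta_k(m).$$

**Proposition 1.** *Suppose that a network has a solution with floor $m\in[\frac12,1)$. Then the method converges to this solution, and for all $k\ge0$ and all $j$,*

$$0\le v_j^k-v_j^*\le\eta_k(m)(1-v_j^*),\qquad 0\le S_j^*-S_j^k\le\eta_k(m)S_j^*.\tag{8}$$

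*On $\mathcal L_m$, the upper bounds for the voltage and the reactive flow are equalities for every $k$. If $m>\frac12$, the Jacobian of (1)–(3) at the solution is nonsingular.*

See Appendix C for the proof. The largest squared-voltage error over all networks with floor $m$ is therefore exactly $E_k(m)$. It equals $1-m$ for LinDistFlow and $(1-m)^2$ for the approximant of [1]. At $m=\frac12$, where the Jacobian may be singular, it equals $2^{-k-1}$.

It also follows that no network has two solutions with floor $\frac12$. The line $\mathcal L_m$ shows that this fails for every smaller floor.

### B. Loading Margin and Existence

**Proposition 2.** *Suppose that a network has a solution with floor $m\in[\frac12,1)$, and let*

$$1\le\lambda\le\frac1{2\sqrt{m(1-m)}}.\tag{9}$$

*Then the network with demands $\lambda s$ has a solution with floor*

$$\tfrac12+\sqrt{\tfrac14-\lambda^2m(1-m)}.\tag{10}$$

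*On $\mathcal L_m$, (10) is the value of $v_1^*$, and no solution exists for larger $\lambda$.*

See Appendix D for the proof. Together, the two propositions turn a hypothesis on the unknown solution into a test on a computed iterate.

**Corollary 1.** *Let $k\ge1$ and $m\in[\frac12,1)$. If the first $k$ steps are valid and $\min_jv_j^k\ge m+E_k(m)$, then a solution with floor $m$ exists. The constant $m+E_k(m)$ cannot be lowered.*

See Appendix E for the proof. For example, suppose that the first step is valid and $\nu=\min_jv_j^1\ge\frac34$, which is about $0.866$ p.u. Then a solution exists, and

$$\tfrac12+\sqrt{\nu-\tfrac34}\ \le\ \min_jv_j^*\ \le\ \nu.$$

### C. Below the Threshold

**Proposition 3.** *For every $m\in(0,\frac12)$ there is a constant $C$ with the following property. For all integers $n\ge C$ and $K\ge1$, some solvable network with $2n$ lines satisfies*

$$m<\min_jv_j^*<m+\frac1n,\qquad \min_jv_j^k\ge\frac12-\frac{C\ln(nK)}n\quad\text{for all }k\le K.$$

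See Appendix F for the proof. Thus, for some $c=c(m)>0$ and all large $n$, the error can exceed $\frac12(\frac12-m)$ for $e^{cn}$ iterations. Over networks of all sizes with floor $m<\frac12$, the supremum of the error is at least $\frac12-m$ after any fixed number of iterations.

The parameters of these networks span many orders of magnitude. The lower bound concerns the number of nodes, and we make no claim in terms of the bit length of the data.

### D. Stepsizes and the Sign Assumption

The Armijo rule used for this method in [1] selects stepsizes $\alpha_k\in(0,1]$, which gives $y^{k+1}=y^k+\alpha_k(N(y^k)-y^k)$ with $y^0=0$. On a solvable network, Lemma 1 shows that these points increase and satisfy $y^k\le\ell^*$ and $\Phi(y^k)>y^k$. By (6), $N$ preserves order on such points. Induction gives $\ell^{k'}\le y^k\le\ell^k$, where $k'$ counts the unit steps among the first $k$. Hence (8) holds with $\eta_{k'}$, and Proposition 3 holds unchanged. Backtracking never improves the accuracy.

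Equations (1)–(3) are invariant under a common rotation of all $z_j,s_j,S_j$. The voltage statements therefore hold whenever impedances and demands lie in one quarter-plane. Some such condition is needed. For $z=(0,1)$ and the capacitive load $s=(\frac{\sqrt3}2,-\frac12)$, we have $\Phi(\ell)-\ell=(1-\ell)^2$, so the only solution is singular and has $v_1=1$.

## V. Numerical Comparisons

Table I evaluates the formulas of Section IV. Its entries are rounded worst-case values and involve no simulation.

**Table I. Worst case over all networks with a given voltage limit**

| Limit $\sqrt m$ (p.u.) | $E_1$ | $E_2$ | $E_3$ | Least $k$ with $E_k\le10^{-6}$ | Loading factor (9) |
|---|---|---|---|---|---|
| 0.95 | $9.5\times10^{-3}$ | $1.1\times10^{-4}$ | $1.5\times10^{-8}$ | 3 | 1.686 |
| 0.90 | $3.6\times10^{-2}$ | $1.9\times10^{-3}$ | $5.7\times10^{-6}$ | 4 | 1.275 |
| 0.80 | $0.13$ | $3.1\times10^{-2}$ | $2.8\times10^{-3}$ | 5 | 1.042 |
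| $1/\sqrt2$ | $1/4$ | $1/8$ | $1/16$ | 19 | 1 |

For usual voltage limits, the worst-case counts are close to the two or three iterations reported in [1], although the model and stopping rule there differ somewhat from ours. For a limit of $0.7072$ p.u., 19 iterations reach an accuracy of $10^{-6}$ on every network. For a limit of $0.7070$ p.u., no fixed number does.

## VI. Conclusions and Future Research

For voltage limits of at least $1/\sqrt2$ p.u., one reactive line with a real load is extremal among all radial networks satisfying Assumption 1. It has the largest error at every iteration of the Riemannian LF method, and the smallest loading margin. Below this limit, the worst-case iteration count is at least exponential in the network size.

Two directions remain open. The first is to sharpen the constants when impedances and demands lie in a sector narrower than a quarter-plane. The second is to include shunts and reverse flows, for which $\Phi$ need not be monotone.

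## Appendix: Omitted Proofs

We use a standard fact on a nonnegative matrix $B$: if $Bd<d$ for some $d>0$, then $\rho(B)<1$, and hence $(I-B)^{-1}=\sum_{n\ge0}B^n\ge I$ entrywise.

### A. Proof of Lemma 1

Write $B=\Phi'(\ell)$ and $T=T_{\sigma(\ell)}$, so that $T(y)=\Phi(\ell)+B(y-\ell)$.

(a) The vector $d=N(\ell)-\ell\ge0$ satisfies $d=\Phi(\ell)-\ell+Bd>Bd\ge0$. Hence $\rho(B)<1$ and $N(\ell)\ge\Phi(\ell)$.

For $y=\ell+\alpha d$ with $0<\alpha\le1$, we have $T(y)-y=(1-\alpha)(\Phi(\ell)-\ell)\ge0$. Also $\sigma_j(y)\ne\sigma_j(\ell)$, because $S_j(y)\ge S_j(\ell)+\alpha d_jz_j$ and $v_i(y)\le v_i(\ell)$. So (5) gives $\Phi(y)>y$.

If $0\le\sigma\le\sigma(\ell)$, then $\sigma\le\sigma(\ell)\le\sigma(N(\ell))$, and (5) gives $T_\sigma(N(\ell))\le T(N(\ell))=N(\ell)$. Therefore

$$(I-B_\sigma)(N(\ell)-y)\ge T_\sigma(y)-y.$$

Since $0\le B_\sigma\le B$, both versions of (6) follow.

(b) By (5), $\bar\ell\ge T(\bar\ell)>\ell+B(\bar\ell-\ell)$, so $\rho(B)<1$. Multiplying $T(\ell)-\ell\ge0$ and $T(\bar\ell)-\bar\ell\le0$ by $(I-B)^{-1}$ gives $\ell\le N(\ell)\le\bar\ell$, so the step is valid. By (a) and induction, $\ell^k<\Phi(\ell^k)\le\ell^{k+1}\le\bar\ell$. The iterates therefore converge to a fixed point. ∎

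### B. Proof of Lemma 2

Divide all demands, flows, squared currents and squared voltages, as well as $m$, by $w$. This preserves (1)–(3) and the form of (7). We may thus take $w=1$, with $m\le\bar v_j\le1$ at every node including the slack, and prove $v(-\delta)\le v_0$. We drop the bars and put $\kappa=1-\theta=2-1/m\in[0,1)$.

*An invariant cone.* For $v\in[m,1]$ and $G=(g_1,g_2)\ge0$, write $g=g_1+g_2$ and define

$$\Psi(S,G,v)=2S\cdot G+2vg_1g_2-\frac{|S|^2}v-\kappa g^2=v\left[\Big(1-\frac\kappa v\Big)g^2-\Big|\frac Sv-G\Big|^2\right].$$

Note that

$$1-\frac\kappa v-\Big(\frac1v-1\Big)^2=\frac1v\Big(\frac1m-\frac1v\Big)\ge0.\tag{11}$$

Thus $\Psi\ge0$ means $|S/v-G|\le\sqrt{1-\kappa/v}\,(g_1+g_2)$, and

$$\mathcal C_v=\{(S,G):0\le G\le S,\ \Psi(S,G,v)\ge0\}$$

is a convex cone. By (11), it contains $(s,s)$ for every $s\ge0$.

*Construction.* Working from the leaves, we choose $\delta_j\ge0$ so that $G_j=S_j(-\delta)$ is nonzero and $(S_j,G_j)\in\mathcal C_{v_i}$. Suppose that this is done below node $j$, and put

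$$F=s_j+\sum_{j'\in\mathcal J'(j)}G_{j'}.$$

Then $F\ne0$, and $(R_j,F)\in\mathcal C_{v_j}$ because the cone is closed under addition. We now omit the line index.

The function $e\mapsto e-2(F_1-re)(F_2-xe)$ is nonpositive at $0$. It is nonnegative at the largest $e$ with $F-ez\ge0$. Hence there is $\delta\ge0$ with

$$G=F-\delta z\ge0,\qquad \delta=2g_1g_2.\tag{12}$$

Here $G\le F\le R\le S$. Also $G\ne0$, since otherwise $\delta=0$ and $F=0$.

*Crossing the line.* It remains to prove $\Psi(S,G,v_i)\ge0$. The BFM gives

$$S=R+lz,\qquad v_i=v_j+2z\cdot R+|z|^2l,\qquad |S|^2/v_i=l=|R|^2/v_j.$$

From (12),

$$\begin{aligned}
S\cdot G-R\cdot F&=l\,z\cdot G-\delta\,z\cdot R,\\
2F_1F_2&=\delta+2\delta(xg_1+rg_2)+2rx\delta^2,\\
(F_1+F_2)^2-g^2&=2(r+x)\delta g+(r+x)^2\delta^2.
\end{aligned}$$

Substituting, and using $\delta=2g_1g_2$, we obtain

$$\begin{aligned}
\Psi(S,G,v_i)-\Psi(R,F,v_j)={}&2rg_1\big[l-2v_jg_2^2+2\kappa g_2g\big]\\
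&+2xg_2\big[l-2v_jg_1^2+2\kappa g_1g\big]\\
&+\delta\big[|z|^2l-2rxv_j\delta+\kappa(r+x)^2\delta\big].
\end{aligned}\tag{13}$$

The third bracket is nonnegative, because $l\ge|S|^2\ge|G|^2\ge\delta$, $|z|^2\ge2rx$ and $v_j\le1$.

Suppose that $\Psi(S,G,v_i)<0$. Then $l>2S\cdot G-\kappa g^2\ge2|G|^2-\kappa g^2$. The first bracket in (13) is therefore at least

$$2g_1^2-\kappa g^2+2\kappa g_2g=(2-\kappa)g_1^2+\kappa g_2^2\ge0,$$

and the second is nonnegative by symmetry. So (13) gives $\Psi(S,G,v_i)\ge\Psi(R,F,v_j)\ge0$, a contradiction. This completes the construction.

*Conclusion.* At $\ell=-\delta$, the sending- and receiving-end flows are $G\ge0$ and $F\ge0$. Hence $v(-\delta)\le v_0$ by (4). Finally, $S(\ell[t])=tS+(1-t)G$. Expanding with $|S|^2=lv_i$ and $|G|^2+\delta=g^2$ gives

$$q(t)=(1-t)^2g^2+t(1-t)(2S\cdot G+\delta v_i-l).$$

The last factor equals $\Psi(S,G,v_i)+\kappa g^2$. This is (7), with $A_j=g^2$ and $\Psi_j=\Psi(S,G,v_i)$. ∎

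### C. Proof of Proposition 1

Let $\bar\ell$ be the given solution. By Lemma 1, all steps are valid and $\ell^k\le\bar\ell$. Apply Lemma 2 with $w=1$, so that $\theta=(1-m)/m$. For $t\in[0,1]$,

$$S(\ell[t])\ge t\bar S\ge0,\qquad v(\ell[t])\le\hat v[t].\tag{14}$$

Let $t_k$ be the Newton iterates for $(1-t)(1-\theta t)=0$ from $t_0=0$. In terms of $\eta=1-t$, a step is $\eta\mapsto\theta\eta^2/(1-\theta+2\theta\eta)$. Induction gives $1-t_k=\eta_k(m)$, so $t_k$ increases to $1$.

We claim that $\ell^k\ge\ell[t_k]$. For $k=0$ this is $0\ge-\delta$. Assume it for $k$, and write $t=t_k$, $t^+=t_{k+1}$. The tangent at $t$ to the first term of (7) vanishes at $t^+$, and the second term is concave. Hence

$$q_j(t)+q_j'(t)(t^+-t)\ge\Psi_j\,t^+(1-t^+)\ge0.$$

Put $f_j=q_j/\hat v_i$. Since $q_j(t)\ge0$ and $\hat v_i$ is positive and nonincreasing on $[0,1]$, we have $f_j'(t)\ge q_j'(t)/\hat v_i[t]$. With $\sigma_j=S_j(\ell[t])/\hat v_i[t]$, it follows that

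$$\begin{aligned}
0&\le f_j(t)+f_j'(t)(t^+-t)\\
&=2\sigma_j\cdot S_j(\ell[t^+])-|\sigma_j|^2\hat v_i[t^+]-\ell_j[t^+]\\
&\le T_\sigma(\ell[t^+])_j-\ell_j[t^+].
\end{aligned}$$

The induction hypothesis and (14) give $0\le\sigma\le\sigma(\ell^k)$. So (6) yields $\ell^{k+1}\ge\ell[t^+]$, which proves the claim. Consequently $\ell^*=\bar\ell$, and (8) follows from (14).

If $m>\frac12$, then $\theta<1$, and (7) gives $f_j'(1)<0$. For $d=\bar\ell+\delta>0$, the inequality $v(-\delta)\le1$ gives $(\Phi'(\bar\ell)d)_j-d_j\le f_j'(1)$. Thus $I-\Phi'(\bar\ell)$ is invertible. Up to a positive row scaling, this matrix is the Jacobian of (3) after eliminating $S$ and $v$ by (1)–(2).

On $\mathcal L_m$, we have $Q_1=\ell$, $v_1=1-\ell$ and $\Phi(\ell)=m(1-m)+\ell^2$. With $\ell=(1-m)t$, the residual $\Phi(\ell)-\ell$ becomes $m(1-m)(1-t)(1-\theta t)$. So $\ell^k=(1-m)t_k$, which gives the equalities. ∎

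### D. Proof of Proposition 2

As $t$ runs over $[1,\sqrt{m/(1-m)}]$, the quantity $\omega=m/t+t(1-m)$ decreases from $1$ to $2\sqrt{m(1-m)}$. Choose $t$ with $\omega=1/\lambda$. Apply Lemma 2 with $w=m(1+1/t)\in[1,2m]$, so that $\theta=1/t$. Then $\ell[t]\ge0$, and (7) gives $q_j(t)\le0$ for all $j$.

Solve (1)–(2) with currents $\ell[t]$ and slack voltage $\omega$. Since $t\ge1$, $v(-\delta)\le1$ and $\omega-t=(1-t)w$, the resulting voltages satisfy

$$v'=t\bar v+(1-t)v(-\delta)+\omega-1\ \ge\ t\bar v+\omega-t\ =\ \hat v[t]\ \ge\ m/t.$$

Hence $|S_j(\ell[t])|^2\le\ell_j[t]\,v_i'$.

Multiply all demands, flows, squared currents and squared voltages by $\lambda$. This restores the slack voltage to $1$ and gives a point with $\Phi(\ell)\le\ell$ for the demands $\lambda s$. By Lemma 1(b), there is a solution with floor $m'=\lambda m/t$. Now $1-m'=\lambda t(1-m)\le m'$ and $m'(1-m')=\lambda^2m(1-m)$, so $m'$ equals (10).

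On $\mathcal L_m$ with demand $\lambda s$, the LF equation is $v_1(1-v_1)=\lambda^2m(1-m)$, which proves sharpness. ∎

### E. Proof of Corollary 1

Let $\Lambda$ be the set of $\lambda\in(0,1]$ for which the demands $\lambda s$ admit a solution with floor $m$. It contains all small $\lambda$, by Lemma 1(b) with $\bar\ell=\lambda\mathbf 1$. It is closed in $(0,1]$, because (4) bounds every solution by $|z_j|^2\ell_j\le1$. Suppose that $\lambda=\max\Lambda<1$, and let $y^n$ be the iterates for the demands $\lambda s$.

We show that $y^n<\ell^n$ for $1\le n\le k$. Let $n<k$ and $y^n\le\ell^n$, and let $\sigma$ denote the ratios $S_j/v_i$ of the scaled network at $y^n$. Then $\lambda S(0)\le\sigma\le\sigma(\ell^n)$. Restoring the full demands adds $(1-\lambda)S_j(0)$ to each flow and raises no voltage. Since $\sigma_j\cdot S_j(0)>0$, we get $y^{n+1}<T_\sigma(y^{n+1})$. The strict form of (6) gives $y^{n+1}<\ell^{n+1}$.

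The $k$-th voltages of the scaled network thus exceed $m+E_k(m)$ strictly. By Proposition 1, its solution has a floor greater than $m$. By Proposition 2, $\lambda$ can be increased while keeping the floor $m$, a contradiction. Hence $1\in\Lambda$.

For sharpness, increase the demand of $\mathcal L_m$ slightly. The first $k$ steps remain valid and $v_1^k$ is arbitrarily close to $m+E_k(m)$, but no solution has floor $m$. ∎

### F. Proof of Proposition 3

Implied constants depend only on $m$. Define $\mu$ by $(1+\mu)^{n-1}=1/(2m)$. Then $\mu=\Theta(1/n)$, and $\mu\le\frac12$ for large $n$. Put

$$b=\frac{2\mu}{1+\mu},\qquad \tau=1-\sqrt{1-b}\in[\mu/2,\mu],\qquad p_a=\tfrac12(1+\mu)^{1-a}.$$

Thus $p_1=\frac12$, $p_n=m$ and $(2-b)p_a=2p_{a+1}$.

*The network.* Stage $a=1,\dots,n$ consists of two purely reactive lines in series, with reactances $\varepsilon^{1-a}\tau$ and $\varepsilon^{1-a}(1-\tau)$. Its only demand is the real power $\lambda\varepsilon^{a-1}p_a$ at its far end. The slack feeds stage 1, and the middle node of stage $a$ feeds stage $a+1$.

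Measure the powers of stage $a$ in units of $\varepsilon^{a-1}$ and its squared currents in units of $\varepsilon^{2a-2}$. The method commutes with this scaling. Now $\varepsilon$ appears only as the factor with which the flow into stage $a+1$ loads stage $a$. The equations therefore extend smoothly to $\varepsilon=0$, and the proof of Lemma 1 still applies there.

At $\varepsilon=0$, consider a stage with feeding voltage $U$, demand $p$ and squared currents $(\ell_1,\ell_2)$. Its middle voltage is $U'=U-\tau^2\ell_1-2\tau(1-\tau)\ell_2$, its end voltage is $U'-(1-\tau)^2\ell_2$, and

$$\Phi_1=\frac{p^2+(\tau\ell_1+(1-\tau)\ell_2)^2}U,\qquad \Phi_2=\frac{p^2+(1-\tau)^2\ell_2^2}{U'}.$$

For $\ell_1=\ell_2=y$, the two voltages are $U-by$ and $U-y$, and

$$U(\Phi_1-y)=U'(\Phi_2-y)=y^2-Uy+p^2.\tag{15}$$

If $U=2p\cosh\phi$ with $\phi\ge0$, then $y=pe^{-\phi}$ solves the stage, with end voltage $pe^\phi$. Differentiating (15) shows that the $2\times2$ Jacobian $B$ of $(\Phi_1,\Phi_2)$ at this solution satisfies $B\mathbf1=\mathbf1$ if $\phi=0$, and $B\mathbf1<\mathbf1$ if $\phi>0$.

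In the next three steps we take $\varepsilon=0$ and $\lambda=1$. Then $\phi=0$ in every stage gives a solution.

*Step 1: The first stage converges only linearly.* Let $e^k=(\frac12,\frac12)-\ell^k>0$ be its error, measured in the maximum norm. Let $B_k$ and $B_*$ be its Jacobians at the iterate and at the solution. By (5), $e^{k+1}=B_ke^{k+1}+\gamma$, where $\gamma\ge0$ and

$$\gamma_1=(\tau e_1^k+(1-\tau)e_2^k)^2\ge\tau^2\|e^k\|^2.$$

The stochastic matrix $B_*$ has the left fixed vector $\pi=((B_*)_{21},(B_*)_{12})=(\tau^2/(2U'),\,1-\tau)$. Hence

$$\tfrac12\tau^4\|e^k\|^2\le\pi\gamma=\pi(B_*-B_k)e^{k+1}\le C_0\|e^k\|\,\|e^{k+1}\|.$$

Here $C_0$ is absolute, because $U'\ge\frac12$ bounds the second derivatives of $\Phi$ on $[0,\frac12]^2$. Thus $\|e^K\|\ge\frac12(c_0\tau^4)^K$ for an absolute $c_0\in(0,1]$.

Put $h_2=\tau(c_0\tau^4)^{K/2}=\sinh\phi_2$. Since the voltages decrease with $k$, the voltage feeding stage 2 is, for all $k\le K$, at least

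$$2p_2+\tau^2\|e^K\|\ge2p_2+h_2^2/2\ge2p_2\cosh\phi_2.$$

*Step 2: The error passes to the next stage.* Suppose that stage $a$ is fed at a voltage $U^k\ge2p_a\cosh\phi_a$ for all $k\le K$, and put $y=p_ae^{-\phi_a}$. For $1\le k\le K$, its currents are the fixed point of the corresponding block of $T_{\sigma(\ell^{k-1})}$, with $U=U^k$. The linear part of this block is nonnegative with spectral radius below $1$. By (5) and (15), the block maps $y\mathbf1$ to at most $y\mathbf1$. So both currents are at most $y$, as they also are for $k=0$.

For all $k\le K$, the voltages of stage $a$ are therefore at least $W_a:=p_ae^{\phi_a}$. The next stage is fed at no less than $2p_a\cosh\phi_a-by=2p_{a+1}\cosh\phi_{a+1}$, where

$$\cosh\phi_{a+1}=\cosh\phi_a+\mu\sinh\phi_a.\tag{16}$$

*Step 3: The computed voltages stay near $\frac12$ or above.* With $h_a=\sinh\phi_a$, (16) gives

$$h_{a+1}^2=(h_a+\mu\cosh\phi_a)^2-\mu^2\ge h_a^2+2\mu h_a.\tag{17}$$

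In particular, $h_{a+1}/\mu\ge(h_a/\mu)^{1/2}$. Since $\ln(\mu/h_2)=O(K\ln n)$, we have $h_{a_0}\ge\mu/2$ for some $a_0=O(\ln(nK))$, continuing the recursion past $n$ if necessary. From then on, (17) gives $h_{a+1}\ge h_a+\mu/2$.

Apply $\sqrt{X^2-\mu^2}\ge X-\mu^2/X$, valid for $X\ge\mu$, to (17), and add (16). This gives $e^{\phi_{a+1}}\ge(1+\mu)e^{\phi_a}-\mu^2/(h_a+\mu)$, and hence

$$W_{a+1}\ge W_a-\frac{\mu^2}{h_a+\mu}.$$

These losses sum to at most $\mu(a_0+O(\ln n))$. Also $W_2\ge\frac12-\mu$, and the voltages of stage 1 are at least $\frac12$. All voltages up to iteration $K$ are thus at least $\frac12-O(\ln(nK)/n)$.

*Step 4: Passing to a physical network.* The first $K$ linear systems are nonsingular at $(\varepsilon,\lambda)=(0,1)$. By continuity, the bound of Step 3 holds in a neighborhood of this point, with a further loss of $1/n$.

For $\varepsilon=0$ and $\lambda<1$, solve the stages successively by the smaller root of (15). By induction, stage $a$ has $U\ge2p_a>2\lambda p_a$, so that $\phi>0$ and $y<p_a$. All voltages therefore exceed $m$, and the last end voltage tends to $m$ as $\lambda\to1$. The matrix $\Phi'$ is block triangular, with spectral radius below $1$.

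Fix $\lambda<1$ close enough to $1$. By the implicit function theorem, for small $\varepsilon>0$ there is a solution $\bar\ell$ with lowest voltage in $(m,m+1/n)$ and $\rho(\Phi'(\bar\ell))<1$. Lemma 1 gives $\ell^*\le\bar\ell$. Conversely, (5) gives $\ell^*\ge T_{\sigma(\bar\ell)}(\ell^*)$, i.e., $(I-\Phi'(\bar\ell))(\ell^*-\bar\ell)\ge0$. Hence $\ell^*=\bar\ell$, and this network has the stated properties. ∎
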